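# When is the log-concave ROC curve equivalent to the empirical one? A characterization and the exact rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ROC curve estimator based on two log-concave density estimates. Rufibach (2012) showed that it is asymptotically equivalent to the empirical ROC curve away from the ends of the unit interval, assuming smooth, strongly concave log-densities and bounded support for the controls. We find the limit law of the distance between the two curves for every pair of log-concave densities. Equivalence holds if and only if both log-densities are strictly concave on the relevant range of thresholds. The distance is never of smaller order than $(\log n/n)^{3/5}$, and under strong concavity it has exactly this order, without any smoothness assumption. The characterization extends to the whole unit interval under a tail condition that is necessary up to an iterated logarithm. The proofs also settle two conjectures of Dümbgen and Rufibach (2009), one positively and one negatively.

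## 1 Introduction

Let a diagnostic marker have distribution function $F$ among controls and $G$ among cases. Its receiver operating characteristic (ROC) curve
$$R(t)=R(t;F,G)=1-G(F^{-1}(1-t)),\qquad 0<t<1,$$
gives the sensitivity attained at false positive fraction $t$. We observe independent samples $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$, with empirical distribution functions $\mathbb F_m$ and $\mathbb G_n$. The empirical ROC curve $\tilde R_{m,n}=R(\cdot\,;\mathbb F_m,\mathbb G_n)$ is a step function, whose limit theory is due to Hsieh and Turnbull (1996).

Rufibach (2012) obtained a smooth, tuning-free estimator $\hat R_{m,n}$ by inserting log-concave maximum likelihood estimates instead. His Theorem 4.1 states that $\hat R_{m,n}-\tilde R_{m,n}=o_p(n^{-1/2})$ uniformly on an interior interval. It assumes that $F$ has bounded support, and that the two log-densities are strongly concave and Hölder smooth with exponent $\beta>1$.

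That theorem rests on Dümbgen and Rufibach (2009, Theorem 4.4). With $\rho_n=\log(n)/n$, they bound the distance between the log-concave and the empirical distribution function by $O_p(\rho_n^{3\beta/(4\beta+2)})$ on compact intervals of strong concavity. Without smoothness ($\beta=1$) this does not give equivalence. They conjectured that strict concavity is enough, on any interval. Related upper bounds are those of Kiefer and Wolfowitz (1976) for monotone densities and of Balabdaoui and Wellner (2007) for convex densities.

The closest later work is Kim, Guntuboyina and Samworth (2018). Extending Marshall (1970) and Dümbgen, Rufibach and Wellner (2007), they bound the uniform error of the log-concave distribution function by a multiple of the empirical error. Their density must be an exponential times a concave function, and the multiple can grow like $\log n$. Barber and Samworth (2021) prove Hölder continuity of the log-concave projection, and Ryter and Dümbgen (2024) prove consistency in the tails. For other shape constraints, limits on affine stretches were found by Chen and Wellner (2016) and Beare and Fang (2017). To our knowledge, no root-$n$ limit theorem covering all log-concave densities has been available, nor a lower bound matching the rate $\rho_n^{3/5}$. We prove both for the ROC curve.

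Sections 2 and 3 introduce the estimators and the limit process, and Section 4 states the main result. Section 5 gives examples, Section 6 treats the bootstrap, and Section 7 concludes. The appendix contains the underlying results on log-concave estimation, an application to the area under the curve (AUC), and the proofs.

## 2 Log-concave density estimation

Let $F$ have a log-concave density $f=e^\varphi$, and put $S_F=\{0<F<1\}$. Let $A_F$ be the union of all open subintervals of $S_F$ on which $\varphi$ is affine. Thus $\varphi$ is strictly concave on an open subinterval of $S_F$ exactly when that interval misses $A_F$. We write $\hat f_m$ for the log-concave density that maximizes the likelihood of $X_1,\dots,X_m$, and $\hat F_m$ for its distribution function.

A *weight* is a function $q:(0,1]\to(0,\infty)$ such that $q(t)/t^{1/4}$ is nondecreasing and $q(t)/t^{3/4}$ is nonincreasing. We use the weights
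$$q_0(t)=t^{1/3},\qquad q_1(t)=\{t\log\log(\mathrm e^{\mathrm e}/t)\}^{1/2}.$$
For a function $E$ vanishing outside $S_F$, set
$$\|E\|_q=\sup_{x\in S_F}\frac{|E(x)|}{q(F(x)\wedge(1-F(x)))}.$$
Let $\mathcal C_F$ be the space of continuous such functions for which this ratio, with $q=q_0$, tends to zero at both ends of $S_F$. We give it the norm $\|\cdot\|_{q_0}$.

For $e\in\mathcal C_F$, let $\Pi_Fe$ be the continuous function $d$, vanishing outside $S_F$ and with $\|d\|_{q_0}<\infty$, such that $L(x)=\int_{-\infty}^x(d-e)$ satisfies the following conditions.

- **P1.** $L\le0$, $L(\infty)=0$, and $L=0$ outside $A_F$.
- **P2.** On each component of $A_F$ we have $d'=fu$, where $u$ is concave and is affine on every interval on which $L<0$.

Theorem A.3 shows that there is exactly one such function. Since $L$ is continuously differentiable and maximal outside $A_F$, we have $\Pi_Fe=e$ outside $A_F$.

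The fact that drives our results is that, for every log-concave $f$ and in the supremum norm on $\mathbb R$,
$$\sqrt m\,(\mathbb F_m-F,\ \hat F_m-F)\to_d(\mathbb B\circ F,\ \Pi_F(\mathbb B\circ F)),\tag{1}$$
where $\mathbb B$ is a Brownian bridge. This is proved in Appendix A. In particular, $\hat F_m-\mathbb F_m=o_p(m^{-1/2})$ uniformly on any interval, bounded or not, on which $\varphi$ is strictly concave. This is the conjecture mentioned in the introduction.

## 3 The ROC curve estimator

Throughout, $f=e^\varphi$ and $g=e^\gamma$ are log-concave densities of $F$ and $G$, and $n/m\to\lambda\in(0,\infty)$. The estimator is $\hat R_{m,n}=R(\cdot\,;\hat F_m,\hat G_n)$.

Put $x_t=F^{-1}(1-t)$ and $r=g/f$ on $S_F$, so that $R'(t)=r(x_t)$ except at two points at most. For an interval $J\subset(0,1)$, the relevant thresholds form the open interval
$$T=\{x_t:t\in\operatorname{int}J\}\cap S_G.$$
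It is nonempty if and only if $R$ is not constant on $J$.

With independent Brownian bridges $\mathbb B_1$ and $\mathbb B_2$, define
$$e_F=\mathbb B_1\circ F,\quad e_G=\mathbb B_2\circ G,\quad d_F=\Pi_Fe_F,\quad d_G=\Pi_Ge_G,$$
$$\mathbb Z=\sqrt\lambda\,r\,(d_F-e_F)-(d_G-e_G).$$
The quantity of interest is
$$\Delta_n(J)=\sup_{t\in J}|\hat R_{m,n}(t)-\tilde R_{m,n}(t)|.$$

## 4 Main result

**Theorem 4.1.** *Let $J\subset(0,1)$ be a compact interval on which $R$ is not constant.*

*(a) We have $\sqrt n\,\Delta_n(J)\to_d\sup_T|\mathbb Z|$. The limit is zero if $\varphi$ and $\gamma$ are both strictly concave on $T$, and almost surely positive otherwise. Hence*
$$\sqrt n\,\Delta_n(J)\to_p0\quad\Longleftrightarrow\quad\varphi\text{ and }\gamma\text{ are strictly concave on }T.$$

*(b) There is a constant $c>0$ such that $\Pr(\Delta_n(J)\ge c\rho_n^{3/5})\to1$.*

*(c) Suppose that for some $\kappa>0$ the functions $\varphi(x)+\kappa x^2/2$ and $\gamma(x)+\kappa x^2/2$ are finite and concave on a neighbourhood of $\{x_t:t\in J\}$. Then there is a constant $C$ such that $\Pr(\Delta_n(J)\le C\rho_n^{3/5})\to1$.*

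At the ends of the unit interval, the steepness of $R$ matters as well. We measure it by
$$\tau(t)=R(t)-R(0+)+R(1-)-R(1-t).$$

**Theorem 4.2.** *Suppose that $R$ is not constant.*

*(a) Theorem 4.1(a) holds for $J=(0,1)$, provided that*
$$\tau(t)=o\Big(\sqrt{t/\log\log(1/t)}\Big)\quad\text{as }t\downarrow0.\tag{2}$$

*(b) If $\limsup_{t\downarrow0}\tau(t)/\sqrt t>0$, then no estimator $\check R_n$ with continuous paths satisfies $\sqrt n\sup_{(0,1)}|\check R_n-\tilde R_{m,n}|\to_p0$.*

The same proofs give the limit of the estimator itself, whether or not equivalence holds.

**Corollary 4.3.** *Let $J$ be as in Theorem 4.1 or Theorem 4.2(a), and let $g$ be continuous at $x_t$ for all $t\in J$. Then, in $\ell^\infty(J)$,*
$$\sqrt n\,(\hat R_{m,n}(t)-R(t))\to_d\sqrt\lambda\,r(x_t)\,d_F(x_t)-d_G(x_t).$$
*If $\varphi$ and $\gamma$ are strictly concave on $T$, the limit is the Gaussian process $\sqrt\lambda R'(t)\mathbb B_1(1-t)-\mathbb B_2(1-R(t))$.*

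## 5 Illustration of the main result

Let $F=N(\mu_0,\sigma_0^2)$ and $G=N(\mu_1,\sigma_1^2)$. By Theorem 4.1, $\Delta_n(J)$ has exact order $\rho_n^{3/5}$ on every nondegenerate compact $J$. For the whole interval, put $a=(\mu_1-\mu_0)/\sigma_1$, $b=\sigma_0/\sigma_1$ and $t=\Phi(-x)$. Then $\tau(t)=\Phi(a-bx)+\Phi(-a-bx)$, and as $x\to\infty$,
$$\tau(t)/\sqrt t\asymp x^{-1/2}\exp\{(1/4-b^2/2)x^2+|a|bx\},\qquad \log\log(1/t)\sim2\log x.$$
So Theorem 4.2 decides every binormal case. Equivalence holds on $(0,1)$ if and only if $\sigma_1^2<2\sigma_0^2$, or $\sigma_1^2=2\sigma_0^2$ and $\mu_0=\mu_1$.

The six log-concave simulation scenarios of Rufibach (2012, Table 1) all have unbounded controls, and so lie outside his theorem. They all satisfy the assumption of Theorem 4.1(c) when the thresholds stay inside $S_G$.

In contrast, if either distribution is uniform, exponential or Laplace, equivalence fails on every interval on which $R$ is not constant.

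## 6 Bootstrap confidence intervals

Rufibach (2012, Section 7) proposed percentile intervals for $R(t)$ and assessed them by simulation. One resamples each group with replacement, recomputes the estimator, and takes the $\alpha/2$- and $(1-\alpha/2)$-quantiles of the bootstrap distribution of the resulting value $\hat R^\#_{m,n}(t)$.

**Corollary 6.1.** *If $x_t\in S_G\setminus(A_F\cup A_G)$, the coverage probability of this interval tends to $1-\alpha$.*

## 7 Conclusions

Smoothness and bounded support are not needed for the equivalence of the two ROC curves. In the interior, the only obstruction is an affine stretch of a log-density, and there we have identified the limit.

Two questions remain open here. The conditions in Theorem 4.2 differ by a factor $\sqrt{\log\log(1/t)}$, and the exact rate is established only on compact subintervals of $(0,1)$.

# Appendix

## A Additional details on log-concave density estimation

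Let $\mathcal P_F$ be the set of distribution functions $P$ whose support is a finite subset of $S_F$ with at least two points. Let $\hat p$ maximize $\int\log p\,dP$ over log-concave densities $p$, and let $\hat P$ be its distribution function. We use three known facts.

**F1.** The function $\log\hat p$ is continuous and piecewise affine on the convex hull of the support of $P$, and $\hat p=0$ elsewhere. Call its points of slope change and the two ends of the hull *knots*. Then $\int_{-\infty}^x(\hat P-P)\le0$ for all $x$, with equality at knots. At each knot $a$ we have $P(a-)\le\hat P(a)\le P(a)$. See Dümbgen and Rufibach (2009, Section 2) and Dümbgen, Samworth and Schuhmacher (2011, Theorem 2.7 and Remark 2.8).

**F2.** The distribution and survival functions of a log-concave density are log-concave (Prékopa, 1973). Hence $f/F$ is nonincreasing, $f/(1-F)$ is nondecreasing, and the tails of $F$ decay at least exponentially.

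**F3.** If log-concave distributions converge weakly to $F$, their densities converge to $f$ almost everywhere (Cule and Samworth, 2010, Proposition 2). By concavity the convergence is uniform on compact sets $K\subset S_F$. Moreover, $\sup_K|\hat f_m-f|=O_p(\rho_m^{1/3})$ (Dümbgen and Rufibach, 2009, Theorem 4.1 with $\beta=1$).

### A weighted Marshall inequality

Write $E=P-F$, $D=\hat P-F$ and $u=\hat p/f-1$, so that $dD=u\,dF$. Let $\omega(x,y)$ be the oscillation of $E$ on $[x,y]$, with the value $E(x-)$ included. By the mean value theorem, every interval $[x,y]$ between the extreme knots contains a point at which
$$u=\frac{D(y)-D(x)}{F(y)-F(x)}.\tag{3}$$

Let $a<b$ be consecutive knots. On $[a,b]$ the function $\log\hat p-\varphi$ is convex, and hence so is $u$. There are therefore points $a\le s\le s'\le b$ such that $u$ is

- nonnegative and nonincreasing on $(a,s)$,
- nonpositive on $(s,s')$,
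- nonnegative and nondecreasing on $(s',b)$.

The next lemma integrates a chord bound from a knot, an idea taken from Dümbgen, Rufibach and Wellner (2007) and Kim, Guntuboyina and Samworth (2018). We take the chord on the scale of $F$, which allows every log-concave $f$.

**Lemma A.1.** *For $x\in(a,s]$ put $\Lambda=\log(F(x)/F(a))$ and $V(y)=(F(y)-F(a))/(F(x)-F(a))$. Then*
$$(D(x)-D(a))\int_a^xV\le\int_a^x(E-D(a)),\qquad x-a\le(2+\Lambda)\int_a^xV,\qquad\int_a^xV^{1/4}\le4\int_a^xV.\tag{4}$$
*Consequently,*
$$\begin{aligned}0&\le D(x)-D(a)\le\Big(2+\log\frac{F(x)}{F(a)}\Big)\,\omega(a,x),&&x\in[a,s],\\0&\le D(b)-D(x)\le\Big(2+\log\frac{1-F(x)}{1-F(b)}\Big)\,\omega(x,b),&&x\in[s',b].\end{aligned}\tag{5}$$
*If $[a,b]$ lies in a compact set $K\subset S_F$, then*
$$\operatorname{osc}_{[a,b]}D+\sup_{[a,b]}|D-E|\le C_{F,K}\,\omega(a,b).\tag{6}$$

*Proof.* On $[a,x]$, $D$ is a concave function of $F$, so $D(y)-D(a)\ge V(y)(D(x)-D(a))$. By F1, $\int_a^xD\le\int_a^xE$. This gives the first inequality in (4).

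Concavity of $\log F$ gives $V(a+\theta(x-a))\ge(\mathrm e^{\Lambda\theta}-1)/(\mathrm e^\Lambda-1)$ for $\theta\in[0,1]$. The integral of this bound over $\theta$ is $1/\Lambda-1/(\mathrm e^\Lambda-1)$. That is at least $1/(2+\Lambda)$, because $\mathrm e^\Lambda-1\ge\Lambda+\Lambda^2/2$.

By F2, $V$ is log-concave on $[a,x]$, and $V(x)=1$. Hence $V(y)^{1/4}\le V(x-(x-y)/4)$, and integration gives the third inequality.

Since $D(a)$ lies between $E(a-)$ and $E(a)$, (4) implies the first line of (5). Reflecting the real line gives the second. Finally, the extrema of $D$ on $[a,b]$ are attained among $a,s,s',b$, so (6) follows from (5) and F1. ∎

Marshall's inequality in the supremum norm fails for this estimator with any fixed constant (Dümbgen and Rufibach, 2009, Section 4). With a weight it is true.

**Theorem A.2.** *There is a universal constant $C$ such that*
$$\|\hat P-F\|_q\le C\|P-F\|_q$$
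*for every log-concave $f$, every $P\in\mathcal P_F$ and every weight $q$.*

*Proof.* Let $\epsilon=\|E\|_q$. Beyond the extreme knots $D=E$, and at knots $|D|\le\epsilon q(F)$. By reflection, it suffices to prove $|D|\le C\epsilon q(F)$ on a knot interval $[a,b]$.

*Upper bound.* Let $x\in(a,s]$ and $y\in[a,x]$. Since $F(y)/F(x)\le V(y)+\mathrm e^{-\Lambda}$,
$$E(y)-D(a)\le\epsilon q(F(x))\{V(y)^{1/4}+2\mathrm e^{-\Lambda/4}\}.$$
Then (4) gives
$$D(x)-D(a)\le\epsilon q(F(x))\{4+2(2+\Lambda)\mathrm e^{-\Lambda/4}\}\le9\epsilon q(F(x)).$$
Thus $D\le10\epsilon q(F)$ on $[a,s]$. The same bound holds on $[s,s']$, where $D$ is nonincreasing. On $[s',b]$, $D$ is a convex function of $F$, so
$$D(x)\le D(s')^++D(b)^+F(x)/F(b)\le11\epsilon q(F(x)).$$
By reflection we also have $D\ge-11\epsilon q(1-F)$.

*Lower bound.* Put $B=F(b)$ and $M=22\epsilon q(B)$. We first show that $|D|\le M$ on $[a,b]$. For $B\ge1/2$ this follows from the two bounds just proved. For $B<1/2$, the minimum of $D$ is attained at $a$ or $s'$, and (5) gives $D(s')\ge-7\epsilon q(B)$.

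This settles all $x\in[a,b]$ with $t:=F(x)\ge B/8$. If $t<B/8$, use (3) to find $y_1,y_2\in[a,b]$ with
$$F(y_1)\in[B/8,B/4],\qquad F(y_2)\in[B/2,B],\qquad |u(y_i)|\le16M/B.$$
For $y\in[a,x]$, concavity of $\log F$ gives $(y_1-y)/(y_2-y_1)\le\log(B/F(y))/\log2$. By convexity of $u$,
$$u(y)\ge u(y_1)-\frac{y_1-y}{y_2-y_1}\,|u(y_2)-u(y_1)|\ge-\frac{CM}B\log\frac B{F(y)}.$$
Integrating with respect to $F$ yields
$$D(x)\ge-\epsilon q(t)-CM\frac tB\Big(1+\log\frac Bt\Big)\ge-\epsilon q(t)-C'M(t/B)^{3/4}\ge-C''\epsilon q(t).\qquad∎$$

### The derivative of the estimator

**Theorem A.3.** *The map $\Pi_F$ is well defined and continuous from $\mathcal C_F$ to $\ell^\infty(\mathbb R)$. If $P_n\in\mathcal P_F$, $0<\epsilon_n\to0$, $e\in\mathcal C_F$ and $\|(P_n-F)/\epsilon_n-e\|_{q_0}\to0$, then*
$$(\hat P_n-F)/\epsilon_n\to\Pi_Fe\quad\text{uniformly on }\mathbb R.$$

Conditions P1 and P2 are analogues of the "invelope" conditions of Groeneboom, Jongbloed and Wellner (2001) and Chen and Wellner (2016). We follow their scheme of compactness plus uniqueness. Our argument is deterministic and allows unbounded affine stretches, as well as infinitely many of them.

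*Proof.* Put $d_n=(\hat P_n-F)/\epsilon_n$. By Theorem A.2, $\|d_n\|_{q_0}$ is bounded.

*Step 1: compactness.* Fix compact intervals $K\subset\operatorname{int}K'$ with $K'\subset S_F$. For large $n$, $K'$ lies between the extreme knots. Let $w$ be the modulus of continuity of $e$, and let $\ell$ be so small that the $6\ell$-neighbourhood of $K$ lies in $K'$. We claim that, uniformly over $x<y\le x+\ell$ in $K$,
$$|d_n(y)-d_n(x)|\le C\{w(6\ell)+(y-x)/\ell\}+o(1),\tag{7}$$
with $C$ independent of $\ell$ and $n$.

At knots, $d_n=e+o(1)$ uniformly. Splitting $[x,y]$ at its first and last knot, we may assume that it lies in one knot interval $[a,b]$. If $b-a\le6\ell$, use (6). Otherwise, split further at $s$ and $s'$.

Suppose that $[x,y]\subset[a,s]$. If $y-a\le\ell$, use (5). If $y-a>\ell$, monotonicity of $u$ gives
$$0\le d_n(y)-d_n(x)\le\frac{F(y)-F(x)}{F(y)-F(y-\ell)}\{d_n(y)-d_n(y-\ell)\}\le C\,\frac{y-x}\ell.$$
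The case $[x,y]\subset[s',b]$ is symmetric.

Suppose finally that $z\in[x,y]\subset[s,s']$. One of $[z,z+3\ell]$ and $[z-3\ell,z]$ lies in $[a,b]$, say the first. By (3) there are $y_1\in[z,z+\ell]$ and $y_2\in[z+2\ell,z+3\ell]$ with $|u(y_i)|\le C\epsilon_n/\ell$. Convexity gives $u(z)\ge-3C\epsilon_n/\ell$. Since $u\le0$ on $(s,s')$, this proves (7).

By (7), the weighted bound and the Arzelà–Ascoli theorem, $(d_n)$ is relatively compact for uniform convergence on $\mathbb R$.

*Step 2: limits satisfy P1 and P2.* Let $d_n\to d$ along a subsequence. Then $\|d\|_{q_0}<\infty$. By F2, $q_0(F\wedge(1-F))$ is integrable over $S_F$, so
$$\epsilon_n^{-1}\int_{-\infty}^x(\hat P_n-P_n)\to L(x)=\int_{-\infty}^x(d-e)$$
uniformly in $x$. By F1, $L\le0$ and $L(\infty)=0$. Hence $L=0$ outside $S_F$.

A compact interval on which $L<0$ eventually contains no knot. On it $\log\hat p_n$ is affine, and by F3 so is $\varphi$. This proves P1.

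On a component of $A_F$, the function $\epsilon_n^{-1}\log(\hat p_n/f)$ is concave. By (3), every fixed subinterval contains a point at which it is $O(1)$. Concavity then makes these functions locally uniformly bounded. Along a further subsequence they converge locally uniformly to a concave function $u$, and $d_n'\to fu$. The limit $u$ is affine wherever $L<0$. This proves P2.

*Step 3: uniqueness.* Let $(d_i,L_i,u_i)$, $i=1,2$, satisfy P1 and P2 for the same $e$. Outside $A_F$ we have $d_1=d_2=e$. On a component $(\alpha,\beta)$ of $A_F$, write $f(x)=c\,\mathrm e^{-2kx}$ and put
$$L=L_1-L_2,\qquad z=L'=d_1-d_2,\qquad v=u_1-u_2,$$
so that $z'=fv$. At a finite endpoint, $L=z=0$. If $\beta=\infty$, then $k>0$ and $1-F=f/(2k)$, so $|L|+|z|=O(f^{1/3})$ at $\infty$.

Take right derivatives of $u_1$, $u_2$ and $v$. By P2, $L_i\,du_i'=0$ as a measure. Therefore $L\,dv'=-L_1\,du_2'-L_2\,du_1'\le0$, and $W=zv-Lv'$ satisfies
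$$dW=fv^2\,dx-L\,dv'\ge fv^2\,dx.\tag{8}$$

Suppose that $W(x_0)>0$ for some $x_0$. Then $W\ge W(x_0)$ on $[x_0,\beta)$. Consider the locally Lipschitz function
$$\Theta=f^{-1/2}\big(z^2-Lz'-kLz+\tfrac12k^2L^2\big).$$
Direct differentiation gives, almost everywhere,
$$\Theta'=f^{1/2}W+\tfrac12k^3f^{-1/2}L^2,\qquad\Theta=f^{-1/2}\big(2z^2+\tfrac12k^2L^2\big)-(f^{-1/2}Lz)'.$$
By the first identity, $\Theta$ is strictly increasing near $\beta$, because $L\to0$ if $\beta<\infty$ and $k>0$ if $\beta=\infty$. By the second, $\int_x^\beta\Theta$ is $o(\beta-x)$ if $\beta<\infty$, and converges if $\beta=\infty$. In both cases $\Theta(\beta-)=0$, so $\Theta<0$ near $\beta$.

At a zero of $L$ we have $\Theta\ge0$, so $L\ne0$ near $\beta$. With $y=z/L$, the inequality $\Theta<0$ reads
$$\big(\mathrm e^{kx}(y-k/2)\big)'>0.$$
Thus $y=(\log|L|)'$ is bounded below near $\beta$ if $\beta<\infty$, and is eventually positive if $\beta=\infty$. Both conclusions contradict $L(\beta-)=0$.

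Hence $W\le0$. Reflection of the real line changes the sign of $W$, so also $W\ge0$. By (8), $v=0$. So $z$ is constant, and this constant is zero.

*Step 4: existence and continuity.* Steps 1–3 prove convergence for any sequence as in the theorem. It remains to find such a sequence for each $e\in\mathcal C_F$.

Approximate $e$ by $\eta\circ F$, where $\eta$ is Lipschitz with compact support in $(0,1)$. For small $\epsilon$, $F+\epsilon\,\eta\circ F$ is a distribution function that equals $F$ in both tails. Rounding its values to the nearest multiple of $1/N$, with ties rounded up, gives members of $\mathcal P_F$ that converge to it in $\|\cdot\|_{q_0}$ as $N\to\infty$. A diagonal choice gives the sequence.

If $e_j\to e$ in $\mathcal C_F$, choose $\epsilon_j\le1/j$ and $P_j$ such that
$$\|(P_j-F)/\epsilon_j-e_j\|_{q_0}\le1/j,\qquad\|(\hat P_j-F)/\epsilon_j-\Pi_Fe_j\|_\infty\le1/j.$$
The convergence statement then gives $\Pi_Fe_j\to\Pi_Fe$. ∎

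### Application to samples

We need four facts about the empirical process. They hold for $\mathbb G_n$ as well.

**E1.** $\sqrt m(\mathbb F_m-F)\to_d e_F$ in $\|\cdot\|_{q_0}$, and $e_F\in\mathcal C_F$ almost surely (Pyke and Shorack, 1968).

**E2.** $\|\mathbb F_m-F\|_{q_1}=O_p(m^{-1/2})$ (Csörgő, Csörgő, Horváth and Mason, 1986, Section 4.2).

**E3.** There is a constant $C$ such that, with probability tending to one, $|\mathbb F_m(I)-F(I)|\le C(\sqrt{\rho_mF(I)}+\rho_m)$ for all intervals $I$ (e.g. Ryter and Dümbgen, 2024, Proposition 1).

**E4.** On a suitable space there are Brownian bridges $\mathbb B^{(m)}$ with $\|\mathbb F_m-F-m^{-1/2}\mathbb B^{(m)}\circ F\|_\infty=O_p(\rho_m)$ (Komlós, Major and Tusnády, 1975).

Our claims concern only distributions. We may therefore use an almost sure representation in E1, independently for the two samples. Theorem A.3 then gives, almost surely and uniformly on $\mathbb R$,
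$$\sqrt m(\mathbb F_m-F,\ \hat F_m-F)\to(e_F,d_F),\qquad\sqrt n(\mathbb G_n-G,\ \hat G_n-G)\to(e_G,d_G).\tag{9}$$
This proves (1).

**Remark.** Dümbgen and Rufibach (2009, Section 4) also conjectured that $\Pr(\|\hat F_m-F\|_\infty\le\|\mathbb F_m-F\|_\infty)\to1$. This is false for the uniform distribution on $[0,1]$. Let $d(x)=x(1-x)$, and let $L\le0$ be smooth with compact support in $(0,1)$ and $L'(1/2)>0$. For small $\eta>0$, the function $e=d-\eta L'$ satisfies $\Pi_Fe=d$ and $\|e\|_\infty<1/4=\|d\|_\infty$. By continuity of $\Pi_F$, the strict inequality persists on a neighbourhood of $e$ in $\mathcal C_F$. Since $e$ belongs to the Cameron–Martin space of the bridge, this neighbourhood has positive probability. Now apply (1).

## B Estimation of the AUC

The full area under the curve requires no tail condition. Since $\int_0^1\hat R_{m,n}=1-\int\hat G_n\,d\hat F_m$, integration by parts gives
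$$\int_0^1(\hat R_{m,n}-R)=\int(\hat F_m-F)\,dG-\int(\hat G_n-G)\,d\hat F_m.$$
The same identity holds for the empirical versions. By (9) and weak convergence of $\hat F_m$ and $\mathbb F_m$ to $F$,
$$\sqrt n\int_0^1(\hat R_{m,n}-\tilde R_{m,n})\to_d\sqrt\lambda\int(d_F-e_F)\,dG-\int(d_G-e_G)\,dF.$$
If $\varphi$ and $\gamma$ are strictly concave on $S_F\cap S_G$, the limit vanishes. The log-concave AUC then differs from the Mann–Whitney estimate by $o_p(n^{-1/2})$.

## C Proofs of the main results

We drop the sample sizes from the estimators. Put
$$\hat x_t=\hat F^{-1}(1-t),\quad\tilde x_t=\mathbb F^{-1}(1-t),\quad\hat t=1-F(\hat x_t),\quad\tilde t=1-F(\tilde x_t).$$
Then $\hat x_t=x_{\hat t}$ and $\tilde x_t=x_{\tilde t}$, and
$$\hat R(t)=R(\hat t)-(\hat G-G)(x_{\hat t}),\qquad\tilde R(t)=R(\tilde t)-(\mathbb G-G)(x_{\tilde t}).\tag{10}$$
Moreover,
$$\hat t-t=(\hat F-F)(x_{\hat t}),\qquad(\mathbb F-F)(x_{\tilde t}-)\le\tilde t-t\le(\mathbb F-F)(x_{\tilde t}).\tag{11}$$

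### Proof of Theorem 4.1(a)

The four limits in (9), evaluated at $x_t$, are uniformly continuous in $t\in(0,1)$. By (9) and (11), uniformly on $(0,1)$,
$$\begin{aligned}\sqrt m(\hat t-t)&\to d_F(x_t),&\sqrt n(\hat G-G)(x_{\hat t})&\to d_G(x_t),\\ \sqrt m(\tilde t-t)&\to e_F(x_t),&\sqrt n(\mathbb G-G)(x_{\tilde t})&\to e_G(x_t).\end{aligned}\tag{12}$$

The derivative $R'$ is locally bounded. It is continuous except possibly at the at most two points $t_0$ with $x_{t_0}\in\partial S_G$. On $J$, outside any neighbourhood of these points, (10) and (12) give $\sqrt n(\hat R-\tilde R)(t)\to\mathbb Z(x_t)$ uniformly. This limit vanishes for $x_t$ outside the closure of $S_G$.

If such a point $t_0$ lies in $J$, then $x_{t_0}$ is an endpoint of $T$, and $d_G-e_G$ vanishes there. Also, $\limsup_{t\to t_0}R'(t)$ is the limit of $r$ at $x_{t_0}$ from within $T$. By (10) and (12), the limit superior of $\sup_{|t-t_0|\le\delta}\sqrt n|\hat R-\tilde R|(t)$ is therefore at most $\lim_{T\ni x\to x_{t_0}}|\mathbb Z(x)|$, plus a term that vanishes as $\delta\downarrow0$. Hence $\sqrt n\Delta_n(J)\to\sup_T|\mathbb Z|$.

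If $T$ misses $A_F\cup A_G$, then $\mathbb Z=0$ on $T$. Otherwise $T$ contains a nondegenerate compact interval $I$ that lies in both of $A_F$ and $A_G$, or lies in one and misses the other. By P2, on $I$ the process $\mathbb Z$ is the sum of a Lipschitz function and
$$-\mathbf 1\{I\subset A_F\}\sqrt\lambda\,r\,e_F+\mathbf 1\{I\subset A_G\}\,e_G.$$
This has positive quadratic variation almost surely, so $\mathbb Z$ does not vanish identically on $I$. ∎

### A linearization

Let $J'\subset(0,1)$ be a compact interval with $x_t\in S_G$ for all $t\in J'$, and put
$$\Xi=r(\hat F-\mathbb F)-(\hat G-\mathbb G).$$
With probability tending to one, Cauchy's mean value theorem gives, for each $t\in J'$, a point $\xi_t$ between $\tilde x_t$ and $\hat x_t$ such that
$$\hat R(t)-\tilde R(t)=(\mathbb G-\hat G)(\tilde x_t)+\frac{\hat g}{\hat f}(\xi_t)\{\hat F(\tilde x_t)-(1-t)\}.$$
The expression in braces is $(\hat F-\mathbb F)(\tilde x_t)+O(1/m)=O_p(n^{-1/2})$. By F3, (12) and local Lipschitz continuity of $r$, we have $(\hat g/\hat f)(\xi_t)=r(\tilde x_t)+O_p(\rho_n^{1/3})$ uniformly. Since $\rho_n^{1/3}n^{-1/2}=o(\rho_n^{3/5})$,
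$$\sup_{t\in J'}|\hat R(t)-\tilde R(t)-\Xi(\tilde x_t)|=o_p(\rho_n^{3/5}).\tag{13}$$
In the next two proofs, all bounds hold with probability tending to one.

### Proof of Theorem 4.1(c)

Choose compact intervals $K\subset\operatorname{int}K'$ in the assumed neighbourhood, with $\{x_t:t\in J\}\subset\operatorname{int}K$. By (13), it suffices to show that $\sup_K|\hat F-\mathbb F|\le C\rho_n^{3/5}$, since the argument for $G$ is the same.

By F3 and strict concavity, both components of $K'\setminus K$ contain a knot, and $\hat f/f\ge1/2$ on $K'$. So every knot interval $[a,b]$ that meets $K$ lies in $K'$. On it, $\psi=\log(\hat f/f)$ satisfies $d\psi'\ge\kappa\,dx$. Hence $u=\mathrm e^\psi-1$ satisfies $du'\ge(\kappa/2)\,dx$.

Put $h=(b-a)/5$. By (3) and (6), the first, third and last fifths of $[a,b]$ contain points $y_1,y_2,y_3$ with $|u(y_i)|\le C\omega(a,b)/h$. On the other hand, $u(y_2)$ lies at least $\kappa h^2/4$ below the chord through $y_1$ and $y_3$. With E3, this gives
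$$h^3\le C\omega(a,b)\le C'(\sqrt{h\rho_n}+\rho_n).$$
Thus $h\le C\rho_n^{1/5}$ and $\omega(a,b)\le C\rho_n^{3/5}$, simultaneously for all these knot intervals. Now apply (6). ∎

### Proof of Theorem 4.1(b)

Fix a nondegenerate compact interval $K\subset T$. By E3, every point of $K$ is within $O(\rho_n)$ of a control observation. By E3, F3 and local Lipschitz continuity of $r$, $\Xi$ changes by $O(\rho_n)$ over such a distance. These observations have the form $\tilde x_t$, with $t$ in a fixed interval $J'\subset J$ to which (13) applies. So it suffices to show that $\sup_K|\Xi|\ge c\rho_n^{3/5}$.

Let $h=\theta\rho_n^{1/5}$, with $\theta>0$ to be chosen. The constants below do not depend on $\theta$. Place $N\sim|K|/(3h)$ nonoverlapping blocks $[y_j,y_j+3h]$ in $K$, and define the third differences
$$\nabla_jH=H(y_j+3h)-3H(y_j+2h)+3H(y_j+h)-H(y_j).$$

Let $H$ be one of $F,\hat F,G,\hat G$, with density $p$. By F3 and concavity, $p$ and $|(\log p)'|$ are bounded by a constant near $K$. Since
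$$dp'=p\,d(\log p)'+p\,\{(\log p)'\}^2dx,$$
we have $dp'\le C\,dx$, and $p'$ has total variation at most $C$ on $K$. Also $\nabla_jH=\int\chi_j\,dp'$, where $\chi_j$ is the threefold convolution of $\mathbf 1_{[0,h]}$, shifted to block $j$. It satisfies $0\le\chi_j\le h^2$ and $\int\chi_j=h^3$. Therefore
$$\max_j\nabla_jH\le Ch^3,\qquad\sum_j|\nabla_jH|\le Ch^2.\tag{14}$$

Each $\nabla_j(\mathbb F-F)$ is centred with variance $O(h/n)$. Hence $\sum_j|\nabla_j(\mathbb F-F)|=O_p((nh)^{-1/2})=o_p(h^2)$. For a sufficiently large constant $C_1$, the set
$$\mathcal J=\{j:|\nabla_j\hat F|+|\nabla_jF|+|\nabla_jG|+|\nabla_j(\mathbb F-F)|\le C_1h^3\}$$
thus has at least $N/2$ elements. It depends only on the controls.

Replacing $r$ by $r(y_j)$ on block $j$ changes $\nabla_j\Xi$ by $O_p(hn^{-1/2})=o_p(h^3)$, uniformly in $j$. Using (14) for $\hat G$, we obtain
$$\nabla_j\Xi\ge\nabla_j(\mathbb G-G)-C_2h^3\qquad\text{for }j\in\mathcal J.$$

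Apply E4 to the cases, independently of the controls, and write the bridge as $\mathbb W(t)-t\mathbb W(1)$ with a Brownian motion $\mathbb W$. Uniformly on $\mathcal J$,
$$\nabla_j(\mathbb G-G)=n^{-1/2}\nabla_j(\mathbb W\circ G)+o_p(h^3).$$
Given the controls, the variables $\nabla_j(\mathbb W\circ G)$ are independent centred normals with variance at least $6hg_0$, where $g_0=\min_Kg>0$. The maximum of at least $N/2$ independent standard normals exceeds $\sqrt{\log N}$ with probability tending to one, and eventually $\log N\ge(\log n)/6$. Hence
$$8\sup_K|\Xi|\ge\max_{j\in\mathcal J}\nabla_j\Xi\ge\big(\sqrt{g_0\theta}-C_2\theta^3-o_p(1)\big)\rho_n^{3/5}.$$
A small $\theta$ completes the proof. ∎

### Proof of Theorem 4.2 and Corollary 4.3

We treat $t\downarrow0$. The other end is symmetric.

(a) By F2, $f(x_s)\le2f(x_t)$ for small $t$ and $s\in[t/2,2t]$. Since $g$ is unimodal, $s\mapsto g(x_s)$ is monotone near zero. So $R'\ge R'(t)/2$ on one of $[t/2,t]$ and $[t,2t]$, which gives $R'(t)\le4\tau(2t)/t$. By (2),
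$$\eta(\delta):=\sup_{t\le\delta}R'(t)q_1(t)\to0\qquad\text{as }\delta\downarrow0.$$

Any weight $q$ satisfies $|\int_t^sdv/q(v)|\le4|s-t|/q(s)$. For $t>s$ this follows from monotonicity, and for $t<s$ from $q(v)\ge q(s)(v/s)^{3/4}$.

Let $\epsilon=\|\hat F-F\|_{q_1}\vee\|\mathbb F-F\|_{q_1}$. By E2 and Theorem A.2, $\epsilon=O_p(n^{-1/2})$. By (11), $|s-t|\le\epsilon q_1(s)$ for $s\in\{\hat t,\tilde t\}$. Thus, with probability tending to one,
$$\sup_{t\le\delta}\{|R(\hat t)-R(t)|+|R(\tilde t)-R(t)|\}\le8\eta(2\delta)\,\epsilon.\tag{15}$$

By (9), E2, Theorem A.2 and Fatou's lemma, $\|d_F\|_{q_1}$ and $\|e_F\|_{q_1}$ are finite almost surely. So $r(x_t)d_F(x_t)$ and $r(x_t)e_F(x_t)$ tend to zero as $t\downarrow0$. Together with (15), this shows that the contribution of the controls on $(0,\delta]$ is negligible as $\delta\downarrow0$, both before and after passing to the limit. The contribution of the cases converges uniformly on $(0,1)$ by (12). Apply the proof of Theorem 4.1(a) on $[\delta,1-\delta]$ and let $\delta\downarrow0$.

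Under the assumption of Corollary 4.3, $R'$ is continuous at every point of $J$. The corollary follows from (10) and (12), together with (15) when $J=(0,1)$.

(b) Suppose that $R(t)-R(0+)$ is not $o(\sqrt t)$. Then neither is $R(2t)-R(t)$, as one sees by summing over dyadic intervals. Choose $c>0$ and $t_k\downarrow0$ with $R(2t_k)-R(t_k)\ge c\sqrt{t_k}$, and let $n=\lceil1/t_k\rceil$.

Consider the event that one control exceeds $x_{t_k}$ and all others are below $x_{2t_k}$. Its probability is
$$mt_k(1-2t_k)^{m-1}\to\lambda^{-1}\mathrm e^{-2/\lambda}>0.$$
On this event, the interval between the two largest controls has $G$-probability at least $c/\sqrt n$. By Chebyshev's inequality, its $\mathbb G$-probability is at least $c/(2\sqrt n)$ with conditional probability tending to one. This empirical probability is the jump of $\tilde R$ at $1/m$. The supremum distance from $\tilde R$ to any continuous function is at least half that jump. ∎

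### Proof of Corollary 6.1

By E1, the centred indicators $\mathbf 1_{(-\infty,x]}-F(x)$, divided by $q_0(F(x)\wedge(1-F(x)))$, form a Donsker class. The bootstrap empirical process over a Donsker class converges conditionally, in probability, to the same limit as the empirical process (van der Vaart and Wellner, 1996, Theorem 3.6.1). Hence $\sqrt m(\mathbb F^\#-F)$ converges unconditionally in $\|\cdot\|_{q_0}$ to the sum of two independent copies of $e_F$. The same holds for the cases.

With probability tending to one, $\mathbb F^\#\in\mathcal P_F$ and $\mathbb G^\#\in\mathcal P_G$. So Theorem A.3 and the first identities in (10) and (11) apply to the resamples. At $x_t$, the maps $\Pi_F$ and $\Pi_G$ leave their arguments unchanged. The extended continuous mapping theorem gives
$$\hat R^\#(t)-R(t)=\{r(\mathbb F^\#-F)-(\mathbb G^\#-G)\}(x_t)+o_p(n^{-1/2}),$$
and the same expansion holds without $\#$.

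Subtracting the two expansions shows that $\sqrt n(\hat R^\#(t)-\hat R(t))$ has conditional limit $N(0,\sigma^2)$, in probability, where
$$\sigma^2=\lambda r(x_t)^2t(1-t)+R(t)(1-R(t))>0.$$
This is also the limit of $\sqrt n(\hat R(t)-R(t))$. Since it is continuous and symmetric, the percentile interval has asymptotic level $1-\alpha$. ∎

**Comments on the assumptions of Theorem 4.1.** Conditions C1 (bounded support) and C2 (Hölder smoothness) of Rufibach (2012) are not used, apart from log-concavity itself. A local version of his curvature condition C3 enters only in part (c). We read C3 as in Dümbgen and Rufibach (2009, Theorem 4.3), with $y-x$ in place of the printed $x-y$. With the printed sign it would hold for every concave function, and part (a) shows that concavity alone does not give equivalence.

## References

Balabdaoui, F. and Wellner, J. A. (2007). A Kiefer–Wolfowitz theorem for convex densities. *IMS Lecture Notes Monogr. Ser.* **55** 1–31.

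Barber, R. F. and Samworth, R. J. (2021). Local continuity of log-concave projection, with applications to estimation under model misspecification. *Bernoulli* **27** 2437–2472.

Beare, B. K. and Fang, Z. (2017). Weak convergence of the least concave majorant of estimators for a concave distribution function. *Electron. J. Stat.* **11** 3841–3870.

Chen, Y. and Wellner, J. A. (2016). On convex least squares estimation when the truth is linear. *Electron. J. Stat.* **10** 171–209.

Csörgő, M., Csörgő, S., Horváth, L. and Mason, D. M. (1986). Weighted empirical and quantile processes. *Ann. Probab.* **14** 31–85.

Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.* **4** 254–270.

Dümbgen, L. and Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. *Bernoulli* **15** 40–68.

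Dümbgen, L., Rufibach, K. and Wellner, J. A. (2007). Marshall's lemma for convex density estimation. *IMS Lecture Notes Monogr. Ser.* **55** 101–107.

Dümbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. *Ann. Statist.* **39** 702–730.

Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.* **29** 1653–1698.

Hsieh, F. and Turnbull, B. W. (1996). Nonparametric and semiparametric estimation of the receiver operating characteristic curve. *Ann. Statist.* **24** 25–40.

Kiefer, J. and Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. Verw. Gebiete* **34** 73–85.

Kim, A. K. H., Guntuboyina, A. and Samworth, R. J. (2018). Adaptation in log-concave density estimation. *Ann. Statist.* **46** 2279–2306.

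Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

Marshall, A. W. (1970). Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference* (M. L. Puri, ed.). Cambridge University Press.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

Pyke, R. and Shorack, G. R. (1968). Weak convergence of a two-sample empirical process and a new approach to Chernoff–Savage theorems. *Ann. Math. Statist.* **39** 755–771.

Rufibach, K. (2012). A smooth ROC curve estimator based on log-concave density estimates. *Int. J. Biostat.* **8**. Numbering follows arXiv:1103.1787.

Ryter, D. B. and Dümbgen, L. (2024). On the tails of log-concave density estimators. arXiv:2409.17910, revised 2026.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
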